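\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[text={33pc,605pt},centering]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
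\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}

\title[Modified log-Sobolev inequalities and unbounded birth rates]{Modified log-Sobolev inequalities, unbounded birth rates and superstable gases at low activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which birth rates can appear in a modified logarithmic Sobolev inequality for a translation-invariant point process. If the rate is bounded or satisfies a moment condition, the inequality forces the process to have a Papangelou intensity, bounded by a multiple of the rate. Conversely, for every superstable regular pair potential at low activity, we prove the inequality with the Papangelou intensity as birth rate, even if it is unbounded. It holds uniformly over finite volumes with empty boundary condition, and in their infinite-volume limit. In particular, the dilute Lennard-Jones gas satisfies the inequality for the Glauber rate, while the inequality for the unit rate or the Metropolis rate fails at every activity.
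\end{abstract}

\maketitle

\section{Modified logarithmic Sobolev inequalities for point processes, the choice of the birth rate and attractive pair interactions}\label{sec:intro}

A modified logarithmic Sobolev inequality bounds the relative entropy by its rate of dissipation along a reversible dynamics. It yields exponential trend to equilibrium and concentration of measure. Many birth-and-death dynamics share the same reversible point process, and each comes with its own inequality. This work is about which of these inequalities are true.

Let us fix the notation. We write \(\Omega\) for the set of locally finite subsets of \(\R^d\), with the \(\sigma\)-algebra generated by the counting variables \(N_\Lambda\), \(\Lambda\Subset\R^d\). Here \(\Lambda\Subset\R^d\) means that \(\Lambda\) is bounded and Borel. The translation-invariant probability measures on \(\Omega\) form the set \(\Pcal_\theta\). Adding and removing a point \(x\) or a finite configuration \(\gamma\) is written \(\eta\pm x\) and \(\eta\pm\gamma\), and \(|\gamma|\) is the number of points of \(\gamma\). A measurable function is \emph{local} if it only depends on the points in some \(\Lambda\Subset\R^d\). In an expectation \(\nu[\,\cdot\,]\), the configuration is called \(\eta\). We put
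\[
D_xF(\eta)=F(\eta+x)-F(\eta),\qquad \Ent_\nu[F]=\nu[F\log F]-\nu[F]\log\nu[F].
\]
A \emph{birth rate} is a measurable map \(a\colon\R^d\times\Omega\to[0,\infty)\). We say that \(\nu\) satisfies (\textbf{MLSI--a}) with constant \(c_\nu\) if
\begin{equation}\label{eq:MLSIa}
\Ent_\nu[F]\le c_\nu\,\nu\bigg[\int_{\R^d}a(x,\cdot)\,(D_xF)(D_x\log F)\,\dd x\bigg]
\end{equation}
for all bounded local \(F>0\).

For the Poisson point process of intensity one, Wu \cite{Wu00} proved (\textbf{MLSI--1}), the case \(a\equiv1\), with constant one. He did so in a stronger form, in which \((D_xF)(D_x\log F)\) is replaced by \(\Psi(F(\eta+x)\,|\,F(\eta))\), where
\[
\Psi(v\,|\,u):=v\log\frac vu-v+u\ \le\ \Psi(v\,|\,u)+\Psi(u\,|\,v)=(v-u)\log\frac vu .
\]
For an interacting process there is a second natural rate. Recall that \(\nu\) has \emph{Papangelou intensity} \(b\) if the GNZ equations
\begin{equation}\label{eq:GNZ}
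\nu\bigg[\sum_{x\in\eta}U(x,\eta-x)\bigg]=\nu\bigg[\int_{\R^d}b(x,\eta)\,U(x,\eta)\,\dd x\bigg]
\end{equation}
hold for all measurable \(U\ge0\). Then (\textbf{MLSI--b}) is the inequality belonging to the \emph{Glauber dynamics}, in which points are born at rate \(b\) and die at rate one.

We are interested in the following interactions. Let \(Q_j=j+[0,1)^d\) for \(j\in\Z^d\), and let \(n_j(\eta)=N_{Q_j}(\eta)\).

\begin{definition}[Superstable regular pair potentials]\label{def:potential}
Let \(\varphi\colon\R^d\to\R\cup\{\infty\}\) be measurable and even, with positive and negative parts \(\varphi_\pm\). For finite \(\eta\), let \(H(\eta)=\sum_{\{x,y\}\subseteq\eta}\varphi(x-y)\), the sum being over pairs of distinct points. We call \(\varphi\) \emph{superstable} if there are \(A>0\) and \(B\ge0\) with
\begin{equation}\label{eq:superstable}
H(\eta)\ge A\sum_{j\in\Z^d}n_j(\eta)^2-B|\eta|\qquad\text{for all finite }\eta .
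\end{equation}
We call \(\varphi\) \emph{regular} if \(\int\min\{\varphi_+,1\}\,\dd x<\infty\) and \(\varphi_-(x)\le\psi_0(|x|)\) for a decreasing \(\psi_0\colon[0,\infty)\to[0,\infty)\) with \(\int_0^\infty\psi_0(r)r^{d-1}\,\dd r<\infty\).
\end{definition}

The standard example is the Lennard-Jones potential \(|x|^{-12}-|x|^{-6}\) in \(\R^3\), see \cite{Rue70}. Hard cores and infinite range are allowed.

Let \(h(x,\eta)=\sum_{y\in\eta}\varphi(x-y)\) if the sum converges absolutely, and \(h(x,\eta)=\infty\) otherwise. A \emph{Gibbs measure} at activity \(z>0\) and inverse temperature \(\beta>0\) is a probability measure with Papangelou intensity
\[
b(x,\eta)=z\,\e^{-\beta h(x,\eta)}.
\]
This covers the tempered solutions of the DLR equations \cite{NZ79}. The Gibbs measure in \(\Lambda\Subset\R^d\) with empty boundary condition is
\[
\nu^\Lambda(\dd\eta)=\Xi_\Lambda^{-1}z^{|\eta|}\e^{-\beta H(\eta)}\,\dd\eta,\qquad
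\int U\,\dd\eta:=\sum_{N\ge0}\frac1{N!}\int_{\Lambda^N}U(\{x_1,\dots,x_N\})\,\dd x .
\]
Put \(C(\beta)=\int|1-\e^{-\beta\varphi}|\,\dd x\). We use the following classical facts, valid for superstable regular \(\varphi\) when \(z\e^{2\beta B}C(\beta)<\e^{-1}\). The \(k\)-point correlation functions of \(\nu^\Lambda\) are bounded by \(\mathrm{const}^k\), uniformly in \(\Lambda\), and they converge along \(\Lambda_n=[-n,n]^d\) to translation-invariant limits \cite[Theorem 4.2.3]{Rue69}. These limits are the correlation functions of a tempered Gibbs measure \cite[Section 5]{Rue70}, which we denote by \(\nu_{z,\beta}\in\Pcal_\theta\).

Steenbeck \cite{Ste26} recently showed that (\textbf{MLSI--1}), for an arbitrary \(\nu\in\Pcal_\theta\), puts \(\nu\) at positive specific relative entropy from every other element of \(\Pcal_\theta\). If \(b\) is bounded, this also covers (\textbf{MLSI--b}). But a finite potential with an attractive part has unbounded \(b\), since any number of particles can gather in the attractive region around a point. He therefore proves a second theorem for superstable regular potentials, with (\textbf{MLSI--b}) as the hypothesis.

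As far as we know, neither hypothesis has been verified for a pair potential with unbounded \(b\). Dai Pra and Posta \cite{DPP13} prove the finite-volume inequality for \(\varphi\ge0\) at low activity, and \cite{JKSZ26} treats the area interaction. Erbar, Huesmann and Stange \cite{EHS26} obtain a version per unit volume for bounded, repulsive, finite-range Papangelou intensities under a Dobrushin condition. The weaker Poincar\'e inequality is proved for \(\varphi\ge0\) at low activity in \cite{BCC02,KL05}. It is proved in \cite{KKO13} under a positive-definiteness condition which allows some attraction; see also \cite{GJM26}.

This raises the following question. \emph{For which birth rates \(a\) does a given point process satisfy} (\textbf{MLSI--a})\emph{? In particular, does a gas with unbounded Papangelou intensity ever satisfy either of the two hypotheses of \cite{Ste26}?}

We begin with a necessary condition. Call \(a\) \emph{moderate} for \(\nu\) if it is bounded or if \(\nu[(1+N_\Lambda)\int_\Lambda a(x,\cdot)\,\dd x]<\infty\) for all \(\Lambda\Subset\R^d\).

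\begin{theorem}[MLSI--a bounds the Papangelou intensity]\label{thm:necessary}
Let \(\nu\in\Pcal_\theta\) satisfy \textup{(\textbf{MLSI--a})} with constant \(c_\nu\) for a moderate birth rate \(a\). Then \(\nu\) has finite intensity and a Papangelou intensity \(b\), and \(b\le c_\nu a\) holds \((\dd x\otimes\nu)\)-almost everywhere.
\end{theorem}

Thus every \(\nu\in\Pcal_\theta\) satisfying (\textbf{MLSI--1}) has a Papangelou intensity bounded by \(c_\nu\). By Wu's inequality, Poisson processes attain this bound.

\begin{corollary}\label{cor:failure}
Let \(\varphi\) be superstable, regular, finite almost everywhere and negative on a set of positive measure. Then, for all \(z,\beta>0\), no translation-invariant Gibbs measure satisfies \textup{(\textbf{MLSI--a})} with a bounded rate, such as \(a\equiv1\) or the Metropolis rate \(a=\min\{1,b\}\).
\end{corollary}

Our main result is that at low activity there is no other obstruction.

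\begin{theorem}[MLSI--b for superstable gases at low activity]\label{thm:main}
Let \(\varphi\) be superstable and regular. There is \(\varepsilon_\varphi\in(0,\e^{-1})\), and for every \(\beta>0\) there is \(c=c(\varphi,\beta)<\infty\), such that the following holds whenever
\begin{equation}\label{eq:regime}
z\,\e^{2\beta B}\,C(\beta)\le\varepsilon_\varphi .
\end{equation}
For all \(\Lambda\Subset\R^d\) and all bounded measurable \(F>0\),
\begin{equation}\label{eq:main}
\Ent_{\nu^\Lambda}[F]\le c\,\nu^\Lambda\bigg[\int_\Lambda b(x,\eta)\,\Psi\big(F(\eta+x)\,\big|\,F(\eta)\big)\,\dd x\bigg].
\end{equation}
For bounded local \(F>0\), the same holds with \(\nu_{z,\beta}\) and \(\R^d\) in place of \(\nu^\Lambda\) and \(\Lambda\). In particular, \(\nu_{z,\beta}\) satisfies \textup{(\textbf{MLSI--b})} with constant \(c\).
\end{theorem}

The region \eqref{eq:regime} is the classical one recalled above, up to a factor which does not depend on the temperature. If \(\varphi\) is finite almost everywhere, then \(C(\beta)\to0\) as \(\beta\to0\), so any fixed activity is covered at high enough temperature. The two theorems together answer our question in this region.

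\begin{corollary}\label{cor:classification}
Let \(\varphi\) be superstable and regular, assume \eqref{eq:regime}, and let \(a\) be moderate for \(\nu_{z,\beta}\). Then \(\nu_{z,\beta}\) satisfies \textup{(\textbf{MLSI--a})} with some constant if and only if \(a\ge\delta b\) almost everywhere for some \(\delta>0\).
\end{corollary}

\begin{corollary}\label{cor:dynamics}
Under the assumptions of Theorem~\ref{thm:main}, run the Glauber dynamics in \(\Lambda\Subset\R^d\) with empty boundary condition, from a law with bounded density w.r.t.\ \(\nu^\Lambda\). After time \(s\), the relative entropy w.r.t.\ \(\nu^\Lambda\) is at most \(\e^{-s/c}\) times its initial value. Started from the empty configuration, it is at most \(z\e^{\beta B}|\Lambda|\,\e^{-s/c}\).
\end{corollary}

Inequalities of this type are usually derived from estimates that are uniform in the boundary condition. The first of the following examples shows that this route is closed here at every activity. The second shows that the pair structure of \(H\) is needed. Both violate the Poincar\'e inequality, which follows from \eqref{eq:main} by linearization and bounds the variance of \(G\) by a multiple of
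\[
\Ecal(G):=\nu\bigg[\sum_{x\in\eta}\big(G(\eta)-G(\eta-x)\big)^2\bigg].
\]

\begin{example}[No uniformity in the boundary condition]
Let \(\varphi(x)\) equal \(1\), \(2\), \(-\delta\) and \(0\) for \(|x|_\infty\) in \([0,1]\), \((1,4]\), \((4,10]\) and \((10,\infty)\), respectively. This potential is superstable for small \(\delta>0\). Fix any \(z,\beta>0\), let \(\Lambda=Q_0\cup Q_{3e_1}\), and take as boundary condition \(k\) points in \(Q_{9e_1}\). The numbers \(m,m'\) of points in the two cubes, with \(N=m+m'\), have weights
\[
\frac{(z\e^{\beta\delta k})^N}{m!\,m'!}\,\e^{-\beta N(N-1)/2-\beta mm'}.
\]
Hence \(N\to\infty\) in probability as \(k\to\infty\). Given \(N\), the event \(\{|m-m'|\le1\}\) has probability at most \(2^N\e^{-\beta(N^2-1)/4}\). So the variance of \(G=\mathrm{sign}(m-m')\) tends to one, while \(\Ecal(G)\le\nu[N\one_{|m-m'|\le1}]\to0\).
\end{example}

\begin{example}[Many-body interactions]
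Let \(H(\eta)=\sum_{x\in\eta}v(N_{x+[-1,1]^d}(\eta))\), where \(v(n)=n\) for even \(n\) and \(v(n)=2n\) for odd \(n\). This energy has finite range and satisfies \eqref{eq:superstable}. In \(\Lambda=Q_0\) with empty boundary condition, the number of points has law \(p_n\propto z^n\e^{-\beta nv(n)}/n!\). For even \(n\to\infty\), the indicator \(G\) of \(\{N_\Lambda\in\{n-1,n\}\}\) has variance at least \(p_n/2\). On the other hand, \(\Ecal(G)=(n-1)p_{n-1}+(n+1)p_{n+1}=o(p_n)\) for all \(z,\beta>0\).
\end{example}

Theorem~\ref{thm:main} follows from three propositions. The idea is to absorb the attraction into random bonds, so that the resulting clusters repel each other. Conditioning on whole clusters then only lowers the activity. The price is that we must compare the removal of a cluster with the removal of single particles, some of which are bound arbitrarily strongly.

Call a particle \(x\) of a finite configuration \(\eta\) \emph{loose in \(\eta\)} if \(h(x,\eta-x)\ge-2B\). Ruelle's treatment of the Kirkwood--Salsburg equations \cite[Section 4.2]{Rue69} rests on the fact that a non-empty configuration has at least one loose particle. We need many.

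\begin{proposition}[A positive fraction of the particles is loose]\label{prop:loose}
If \(\varphi\) is superstable and regular, there is \(\rho\in(0,1]\) such that every finite configuration \(\eta\) has at least \(\rho|\eta|\) loose particles.
\end{proposition}

For the next two statements, let \(\varphi\) be superstable and regular, and let \(\rho\) be any number with the property in Proposition~\ref{prop:loose}. Set
\begin{gather*}
\chi_k=\sup\{\varphi_-(x-y)\colon x\in Q_k,\ y\in Q_0\},\qquad \|\chi\|=\sum_{k\in\Z^d}\chi_k<\infty,\\
C_0=1+\int(1-\e^{-\varphi_+})\,\dd x+4\|\chi\| .
\end{gather*}
A change of scale will reduce \eqref{eq:regime} to
\begin{equation}\label{eq:small}
\beta=1,\qquad z\e^{2B}C_0\le\varepsilon_0(\rho):=\rho\,2^{-\lceil4/\rho\rceil-4}.
\end{equation}
For \(x\in Q_i\) and \(y\in Q_j\), let \(\psi(x,y)=2\chi_{i-j}\) if \(i\ne j\), and \(\psi(x,y)=\infty\) if \(i=j\). Fix \(\Lambda\Subset\R^d\), write \(\nu=\nu^\Lambda\), and let \(t\in[1,2]\). Sample \(\eta\) from \(\nu\) and join each pair \(\{x,y\}\subseteq\eta\) independently with probability \(1-\e^{-t\psi(x,y)}\). Let \(X\) be the set of \emph{clusters}, i.e.\ vertex sets of connected components, and let \(\E_t\) be the joint expectation. Define
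\[
\Ccal_t(G)=\E_t\bigg[\sum_{\gamma\in X}|\gamma|\big(G(\eta)-G(\eta-\gamma)\big)^2\bigg],\qquad
\Ical(F)=\nu\bigg[\sum_{x\in\eta}\Psi\big(F(\eta)\,\big|\,F(\eta-x)\big)\bigg].
\]
By \eqref{eq:GNZ}, the right-hand side of \eqref{eq:main} equals \(c\,\Ical(F)\).

\begin{proposition}[Removing clusters versus removing particles]\label{prop:hardy}
Assume \eqref{eq:small}. Then \(\Ccal_t(G)\le\frac8\rho\,\Ecal(G)\) for all \(t\in[1,2]\) and all bounded measurable \(G\).
\end{proposition}

\begin{proposition}[Entropy bound in terms of clusters]\label{prop:entropy}
Assume \eqref{eq:small}. There is \(C_1<\infty\), depending only on \(A\), \(B\) and \(C_0\), such that
\[
\Ent_\nu[F]\le2\,\Ical(F)+C_1\sup_{t\in[1,2]}\Ccal_t(\sqrt F)
\]
for all measurable \(F\) with values between two positive constants.
\end{proposition}

The proofs borrow several known ideas. The bonds are a version of Hill's physical clusters \cite{Hil55} and of the continuum random-cluster representation \cite{GH96}. The cluster gas is controlled by a condition of Koteck\'y--Preiss type \cite{KP86}. The first step towards Proposition~\ref{prop:entropy} adapts the martingale method of Lu and Yau \cite{LY93}, and Lemma~\ref{lem:positions} plays the role of the tightening of a defective inequality \cite{Rot85}. The passage from \(\ell^2\) to \(\ell^1\) in Proposition~\ref{prop:loose} is in the spirit of Sj\"ostrand's proof of Wiener's lemma \cite{Sjo95}.

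Let us finally point out the limits of Theorem~\ref{thm:main}. The constant \(\varepsilon_\varphi\) is small, and we say nothing about the rest of the uniqueness region. Superstability is used in Propositions~\ref{prop:loose} and~\ref{prop:entropy}, and we do not know whether stability suffices for the theorem.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:necessary} contains the proofs of Theorem~\ref{thm:necessary} and Corollary~\ref{cor:failure}. In Section~\ref{sec:reduction} we deduce Theorem~\ref{thm:main} and the remaining corollaries from the three propositions. These are proved in Sections~\ref{sec:loose}--\ref{sec:entropy}.

\subsection{Dirichlet form with a general birth rate}\label{sec:necessary}
We test the inequality with functions that are very large when a tiny cube is occupied.

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Let \(V\) be a half-open cube. Let \(G\) be a function of the points in \(\Lambda\Subset\R^d\), \(\Lambda\supseteq V\), with \(1\le G\le K\). Fix \(M>\e^2\) and partition \(V\) into congruent half-open cubes \(\Delta\). By translation-invariance, \(\nu(N_\Delta\ge1)\) is the same for all of them and tends to zero with the mesh. We may thus assume \(MK\nu(N_\Delta\ge1)\le1\). Put
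\[
Y_\Delta(\eta)=\one_{N_\Delta(\eta)\ge1}\,G(\eta\setminus\Delta),\qquad F=1+MY_\Delta .
\]
Since \(\Psi(1+y\,|\,1)\le y^2\) and \(M\nu[Y_\Delta]\le1\), we have
\[
\Ent_\nu[F]=\nu[\Psi(F\,|\,1)]-\Psi(\nu[F]\,|\,1)\ge M(\log M-2)\,\nu[Y_\Delta].
\]
The product \((D_xF)(D_x\log F)\) is at most \(MG\log(1+MK)\) for \(x\in\Delta\). It is at most \(\one_{N_\Delta\ge1}MK\log K\) for \(x\in\Lambda\setminus\Delta\), and it vanishes for \(x\notin\Lambda\). We apply \eqref{eq:MLSIa} and sum over \(\Delta\). As the mesh tends to zero, \(\sum_\Delta Y_\Delta\to\sum_{x\in\eta\cap V}G(\eta-x)\) pointwise, so Fatou's lemma gives
\begin{multline*}
(\log M-2)\,\nu\bigg[\sum_{x\in\eta\cap V}G(\eta-x)\bigg]\\
\le c_\nu\log(1+MK)\,\nu\bigg[G\int_Va(x,\cdot)\,\dd x\bigg]+c_\nu K\log K\;\nu\bigg[N_V\int_\Lambda a(x,\cdot)\,\dd x\bigg].
\end{multline*}
For \(G\equiv K=1\) the last term is absent, and we obtain \(\nu[N_V]<\infty\). The last term is therefore finite for every moderate \(a\) and every \(K\). Dividing by \(\log M\) and letting \(M\to\infty\) yields
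\[
\nu\bigg[\sum_{x\in\eta\cap V}G(\eta-x)\bigg]\le c_\nu\,\nu\bigg[G\int_Va(x,\cdot)\,\dd x\bigg].
\]
This extends to all bounded local \(G\ge0\): apply it to \(1+G/\delta\), multiply by \(\delta\), and let \(\delta\downarrow0\). By the monotone class theorem, the measure on \(\R^d\times\Omega\) defined by the left-hand side of \eqref{eq:GNZ} is bounded by \(c_\nu a\,(\dd x\otimes\nu)\). Its density w.r.t.\ \(\dd x\otimes\nu\) is the required \(b\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:failure}]
Suppose that a Gibbs measure \(\nu\in\Pcal_\theta\) satisfies the inequality with a bounded rate. By Theorem~\ref{thm:necessary}, it has finite intensity and \(b^*:=\operatorname{ess\,sup}b<\infty\). As \(\varphi\) is finite almost everywhere and \(\min\{|\varphi|,1\}\) is integrable, \(h\) is finite almost everywhere. Hence \(b>0\) almost everywhere. By \eqref{eq:GNZ}, adding a Lebesgue-typical point then preserves almost sure properties. Therefore
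\[
b(x,\eta)\,\e^{-\beta\varphi(x-y)}=b(x,\eta+y)\le b^*
\]
for almost all \((x,y,\eta)\). Choose \(\delta>0\) such that \(\{\varphi\le-\delta\}\) has positive measure. We get \(b^*\le\e^{-\beta\delta}b^*\), which contradicts \(0<b^*<\infty\).
\end{proof}

\subsection{Dirichlet form with the Glauber birth rate}\label{sec:reduction}
Let \(\Theta(v\,|\,u)=v\log_+(v/u)\). The functions \(\Psi\), \(\Theta\) and \((\sqrt v-\sqrt u)^2\) are jointly convex and homogeneous of degree one. For \(L\ge0\),
\begin{equation}\label{eq:elementary}
(\sqrt v-\sqrt u)^2\le\Psi(v\,|\,u)\le(3+L)(\sqrt v-\sqrt u)^2+\Theta(v\,|\,\e^Lu).
\end{equation}
Indeed, with \(s=\sqrt{v/u}\) we have \(\Psi(v\,|\,u)/u=2s^2\log s-s^2+1\), and the lower bound follows from \(\log s\ge1-1/s\). For the upper bound use \(\log s\le s-1\), directly if \(s\le1\), and in the last term of \(s^2\log s=(s-1)^2\log s+(2s-1)\log s\) if \(s\ge1\). This gives \(\Psi(v\,|\,u)\le(3+\log_+(v/u))(\sqrt v-\sqrt u)^2\), which implies the claim.

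\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \(\varphi_-=0\) almost everywhere, replace \(\varphi\) by \(\varphi_+\). This does not change the measures and makes \(\chi=0\). Take \(\rho\) from Proposition~\ref{prop:loose} and put
\[
\varepsilon_\varphi=\frac{\varepsilon_0(\rho)}{2+4\|\chi\|/\!\int\varphi_-\,\dd x},\qquad\text{with }0/0:=0 .
\]
Choose an integer \(M\ge1\) with \(M^{-d}\le C(\beta)\). The dilation \(x\mapsto Mx\) maps \(\nu^\Lambda\) to the Gibbs measure in \(M\Lambda\) with potential \(\varphi'=\beta\varphi(\cdot/M)\), activity \(z'=zM^{-d}\) and inverse temperature one. It preserves \(\Ent\) and \(\Ical\).

The potential \(\varphi'\) is regular. It satisfies \eqref{eq:superstable} with constants \(\beta A\) and \(\beta B\), because subdividing cubes does not increase \(\sum_jn_j^2\). Loose particles are mapped to loose particles, so \(\rho\) is also valid for \(\varphi'\). Moreover, \(\|\chi'\|\le\beta M^d\|\chi\|\) and \(\beta\int\varphi_-\,\dd x\le C(\beta)\). Hence \eqref{eq:regime} implies
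\[
z'\e^{2\beta B}C_0'\le z\e^{2\beta B}\big(M^{-d}+C(\beta)+4\beta\|\chi\|\big)\le\varepsilon_0(\rho),
\]
which is \eqref{eq:small} for the dilated system.

By \eqref{eq:elementary} we have \(\Ecal(\sqrt F)\le\Ical(F)\). Propositions~\ref{prop:hardy} and~\ref{prop:entropy} thus give \(\Ent_{\nu^\Lambda}[F]\le c\,\Ical(F)\) with \(c=2+8C_1/\rho\), for \(F\) between two positive constants.

Suppose that such an \(F\) only depends on the points in \(\Delta\Subset\R^d\). The integrand in \(\Ical(F)\) then does too, and it is bounded by a multiple of \(N_\Delta\). Let \(k_n\) denote the correlation functions of \(\nu^{\Lambda_n}\). The law of \(\eta\cap\Delta\) under \(\nu^{\Lambda_n}\) has density \(\gamma\mapsto\int(-1)^{|\sigma|}k_n(\gamma+\sigma)\,\dd\sigma\), where the integral is over configurations in \(\Delta\). By the facts recalled in Section~\ref{sec:intro}, these densities converge pointwise to the one for \(\nu_{z,\beta}\) and are bounded by \(\mathrm{const}^{1+|\gamma|}\). So the inequality passes to \(\nu_{z,\beta}\) by dominated convergence.

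Finally, if \(F>0\) is not bounded away from zero, apply the result to \(F+\delta\), use \(\Psi(v+\delta\,|\,u+\delta)\le\Psi(v\,|\,u)\), and let \(\delta\downarrow0\).
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:classification} and~\ref{cor:dynamics}]
The first is immediate from the two theorems. For the second, the jump rates are reversible for \(\nu^\Lambda\), and the total jump rate has finite mean \(2\nu^\Lambda[N_\Lambda]\). The jump chain thus has a finite invariant measure, so the process does not explode from \(\nu^\Lambda\)-almost every starting point. Let \((T_s)\) be its semigroup and let \(F\) lie between two positive constants. As the jump rate is integrable, we may differentiate under the integral and obtain
\[
\frac{\dd}{\dd s}\Ent_{\nu^\Lambda}[T_sF]=-\nu^\Lambda\bigg[\int_\Lambda b(x,\cdot)(D_xT_sF)(D_x\log T_sF)\,\dd x\bigg]\le-\frac1c\,\Ent_{\nu^\Lambda}[T_sF].
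\]
The resulting decay extends to bounded densities by adding \(\delta\downarrow0\). The empty configuration has density \(\Xi_\Lambda\one_{\eta=\emptyset}\) and relative entropy \(\log\Xi_\Lambda\le z\e^{\beta B}|\Lambda|\).
\end{proof}

\subsection{Loose particles}\label{sec:loose}
Superstability bounds the other particles by the loose ones in \(\ell^2\). We localize this bound and sum over translations to get one in \(\ell^1\).

\begin{proof}[Proof of Proposition~\ref{prop:loose}]
Let \(S_j\) and \(T_j\) be the numbers of loose and non-loose particles of \(\eta\) in \(Q_j\). For finite \(U\subseteq\Z^d\), write \(\|\cdot\|_U\) for the norm of \(\ell^2(U)\). Let \(\tau\) be the set of non-loose particles in \(\bigcup_{j\in U}Q_j\). Then
\[
-2B|\tau|\ge\sum_{x\in\tau}h(x,\eta-x)\ge2H(\tau)-\sum_{j\in U}\sum_{k\in\Z^d}\chi_kT_j\big(S_{j+k}+T_{j+k}\one_{j+k\notin U}\big).
\]
By \eqref{eq:superstable}, \(2H(\tau)\ge2A\|T\|_U^2-2B|\tau|\). The Cauchy--Schwarz inequality gives
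\begin{equation}\label{eq:l2}
2A\|T\|_U\le\sum_k\chi_k\big(\|S\|_{U+k}+\|T\|_{(U+k)\setminus U}\big).
\end{equation}
Put \([T]_E=\sum_{i\in\Z^d}\|T\|_{E+i}\) for finite \(E\subseteq\Z^d\). This quantity is finite, translation-invariant, increasing and subadditive in \(E\). If \(E'\) contains \(m\) disjoint translates of \(E\), then \([T]_{E'}\ge\sqrt m\,[T]_E\), again by Cauchy--Schwarz.

Take \(U=\{1,\dots,\ell\}^d\). For \(0<|k|_\infty\le\ell\), the set \((U+k)\setminus U\) is covered by \(d\) boxes with one side of length \(|k|_\infty\) and the others of length \(\ell\). The cube \(U\) contains \(\lfloor\ell/|k|_\infty\rfloor\) disjoint translates of each. Hence, for all \(k\ne0\),
\[
[T]_{(U+k)\setminus U}\le\vartheta_\ell(k)\,[T]_U,\qquad\vartheta_\ell(k):=\min\big\{1,\ d\lfloor\ell/|k|_\infty\rfloor^{-1/2}\big\}.
\]
By dominated convergence we can fix \(\ell\), independently of \(\eta\), with \(\sum_{k\ne0}\chi_k\vartheta_\ell(k)\le A\). Summing \eqref{eq:l2} over all translates of \(U\) now yields
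\[
A\,\ell^{d/2}\sum_jT_j\le A\,[T]_U\le\|\chi\|\,[S]_U\le\|\chi\|\,\ell^d\sum_jS_j .
\]
So we can take \(\rho=(1+\|\chi\|\ell^{d/2}/A)^{-1}\).
\end{proof}

\subsection{The cluster gas and the removal of a cluster}\label{sec:clusters}
From now on we assume \eqref{eq:small}, fix \(t\in[1,2]\) and write \(\E=\E_t\). Let
\[
W(x,y)=\varphi(x-y)+t\psi(x,y)\ \ge\ \tfrac t2\,\psi(x,y)\ \ge\ 0 .
\]
We extend \(\varphi\), \(\psi\) and \(W\) additively to pairs of configurations, so that for instance \(W(\gamma,\sigma)=\sum_{x\in\gamma,y\in\sigma}W(x,y)\). Let \(\kappa_t(\gamma)\) be the probability that the random graph on \(\gamma\) is connected. It only depends on the occupation numbers \(n(\gamma)=(n_j(\gamma))_j\). On non-empty configurations in \(\Lambda\), define the finite measure
\[
\lambda(\dd\gamma)=z^{|\gamma|}\e^{-H(\gamma)}\kappa_t(\gamma)\,\dd\gamma .
\]
For a measure \(\lambda'\le\lambda\), the \emph{gas with intensity \(\lambda'\)} is the law of a random finite set of configurations, with expectation
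\[
U\mapsto\frac1{\Xi(\lambda')}\sum_{k\ge0}\frac1{k!}\int U(\{\gamma_1,\dots,\gamma_k\})\prod_{l<m}\e^{-W(\gamma_l,\gamma_m)}\prod_l\lambda'(\dd\gamma_l),
\]
where \(\Xi(\lambda')\) is the normalization. Given \(\eta\), a partition \(\{\gamma_1,\dots,\gamma_k\}\) of \(\eta\) equals \(X\) with probability \(\prod_l\kappa_t(\gamma_l)\prod_{l<m}\e^{-t\psi(\gamma_l,\gamma_m)}\). Hence \(X\) is the gas with intensity \(\lambda\), and \(\Xi(\lambda)=\Xi_\Lambda\). The same computation applies to a position-dependent activity. In particular, for \(U\ge0\),
\begin{equation}\label{eq:GNZcluster}
\E\bigg[\sum_{\gamma\in X}U(\gamma,X\setminus\{\gamma\})\bigg]=\E\bigg[\int\e^{-W(\gamma,\eta)}\,U(\gamma,X)\,\lambda(\dd\gamma)\bigg].
\end{equation}

Both \(\int(1-\e^{-t\psi(x,y)})\,\dd y\) and \(\int(1-\e^{-W(x,y)})\,\dd y\) are at most \(C_0\). Bound \(\kappa_t(\gamma)\) by the expected number of spanning trees, and use \(H(\gamma)\ge-B|\gamma|\) and Cayley's formula. For measurable \(u\ge0\) on \(\R^d\), this gives
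\[
\int\e^{2|\gamma|}\sum_{x\in\gamma}u(x)\,\lambda(\dd\gamma)\le\|u\|_{L^1}\sum_{N\ge1}\frac{N^{N-1}}{N!}(z\e^{B+2})^NC_0^{N-1}\le\frac{\|u\|_{L^1}}{2C_0},
\]
since \(z\e^{B+3}C_0\le2^{-8}\e^3<1/3\). Let \(q(x,\gamma)=1-\e^{-t\psi(x,\gamma)}\) and \(\zeta(\gamma,\gamma')=1-\e^{-W(\gamma,\gamma')}\). As \(s\mapsto1-\e^{-s}\) is subadditive on \([0,\infty]\), we obtain
\begin{gather}
\int q(x,\gamma)\,\lambda(\dd\gamma)\le\tfrac12,\qquad\int_{\R^d}q(x,\gamma)\,\dd x\le C_0|\gamma|,\label{eq:q}\\
\int\zeta(\gamma,\gamma')\,\e^{2|\gamma'|}\,\lambda(\dd\gamma')\le\tfrac12|\gamma|,\qquad\int|\gamma|\,\one_{\gamma\cap Q_j\ne\emptyset}\,\lambda(\dd\gamma)\le\tfrac12.\label{eq:KP}
\end{gather}

For \(J\subseteq X\), let \(\eta_J\) be the union of the clusters in \(J\). For measurable \(r\) with \(0\le r\le q\), define
\[
\Bcal_r(G)=\int_{\R^d}\E\bigg[\sum_{J\subseteq X}\ \prod_{\gamma\in J}r(x,\gamma)\prod_{\gamma\in X\setminus J}\big(1-r(x,\gamma)\big)\,\big(G(\eta)-G(\eta-\eta_J)\big)^2\bigg]\dd x .
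\]
Lemma~\ref{lem:several} below shows that \(\Bcal_r(G)\le2C_0\,\Ccal_t(G)\).

\begin{proof}[Proof of Proposition~\ref{prop:hardy}]
Let \(k_0=\lceil4/\rho\rceil\), and let \(\gamma_x\) be the cluster of \(x\in\eta\). Call \(x\) \emph{good} if it is loose in \(\gamma_x\) and its removal splits \(\gamma_x\) into at most \(k_0\) clusters. A point violating the second condition has degree larger than \(k_0\) in any spanning tree of its cluster \(\gamma\). There are at most \(2|\gamma|/k_0\le\rho|\gamma|/2\) such points in \(\gamma\). Every cluster \(\gamma\) therefore has at least \(\rho|\gamma|/2\) good points, and
\[
\frac\rho2\,\Ccal_t(G)\le2\,\Ecal(G)+2\,\E\bigg[\sum_{x\text{ good}}\big(G(\eta-x)-G(\eta-\gamma_x)\big)^2\bigg].
\]
Apply \eqref{eq:GNZ} and sum over the set \(J\) of clusters to which the added point is joined. The last expectation becomes
\[
\int_\Lambda\E\bigg[\sum_{J}z\e^{-h(x,\eta_J)}\prod_{\gamma\in J}q(x,\gamma)\prod_{\gamma\in X\setminus J}\e^{-W(x,\gamma)}\,\big(G(\eta)-G(\eta-\eta_J)\big)^2\bigg]\dd x,
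\]
where the sum is over \(J\subseteq X\) with \(|J|\le k_0\) and \(h(x,\eta_J)\ge-2B\). We have \(\e^{-W}\le\e^{-t\psi/2}=\sqrt{1-q}\le1-q/2\). So this expression is at most \(z\e^{2B}2^{k_0}\Bcal_{q/2}(G)\). By Lemma~\ref{lem:several} and \eqref{eq:small},
\[
\frac\rho2\,\Ccal_t(G)\le2\,\Ecal(G)+2^{k_0+2}z\e^{2B}C_0\,\Ccal_t(G)\le2\,\Ecal(G)+\frac\rho4\,\Ccal_t(G).
\]
Since \(\Ccal_t(G)\le4\|G\|_\infty^2\,\nu[N_\Lambda]<\infty\), the claim follows.
\end{proof}

\begin{lemma}\label{lem:several}
For \(0\le r\le q\) and bounded measurable \(G\), we have \(\Bcal_r(G)\le2C_0\,\Ccal_t(G)\).
\end{lemma}

\begin{proof}
Let \(|J|=k\ge1\) and remove the clusters of \(J\) one at a time, in uniformly random order. The square of the total increment of \(G\) is at most \(k\) times the sum of the squared increments. Given \(\gamma\in J\) and \(I\subseteq J\setminus\{\gamma\}\), the set of clusters removed before \(\gamma\) equals \(I\) with probability \(|I|!\,(k-1-|I|)!/k!\le1/k\). Hence
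\[
\big(G(\eta)-G(\eta-\eta_J)\big)^2\le\sum_{I\subseteq J}\ \sum_{\gamma\in J\setminus I}\big(G(\eta-\eta_I)-G(\eta-\eta_I-\gamma)\big)^2 .
\]
Insert this in \(\Bcal_r(G)\) and sum over \(J\supseteq I\cup\{\gamma\}\). The integrand at \(x\) is then at most
\[
\E\bigg[\sum_{I\subseteq X}\ \prod_{\gamma'\in I}q(x,\gamma')\sum_{\gamma\in X\setminus I}q(x,\gamma)\big(G(\eta-\eta_I)-G(\eta-\eta_I-\gamma)\big)^2\bigg].
\]
Iterating \eqref{eq:GNZcluster} and using \(W\ge0\) bounds this by
\[
\exp\bigg\{\int q(x,\gamma')\,\lambda(\dd\gamma')\bigg\}\ \E\bigg[\sum_{\gamma\in X}q(x,\gamma)\big(G(\eta)-G(\eta-\gamma)\big)^2\bigg].
\]
Now integrate over \(x\) and use \eqref{eq:q}.
\end{proof}

\subsection{The entropy bound}\label{sec:entropy}
The proof relies on two lemmas, which are stated and proved afterwards. The first involves the operators
\[
(Ku)(\gamma)=\int\zeta(\gamma,\gamma')\,u(\gamma')\,\lambda(\dd\gamma'),\qquad R=\sum_{k\ge1}K^k,
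\]
acting on non-negative functions. They are symmetric w.r.t.\ \(\lambda\), and \eqref{eq:KP} gives
\begin{equation}\label{eq:R}
(K^k\e^{2|\cdot|})(\gamma)\le2^{-k}|\gamma|,\qquad(R\e^{2|\cdot|})(\gamma)\le|\gamma| .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
For a non-zero vector \(n\) of occupation numbers, put
\[
c_n(\eta)=F(\eta)+\int_{n(\gamma)=n}z^{|\gamma|}\e^{-H(\gamma)-W(\gamma,\eta)}F(\eta+\gamma)\,\dd\gamma ,
\]
and let
\[
\Tcal=\E\bigg[\sum_{\gamma\in X}\Theta\big(F(\eta)\,\big|\,4c_{n(\gamma)}(\eta-\gamma)\big)\bigg].
\]
In Steps 1--3 we show that
\begin{equation}\label{eq:firsthalf}
\Ent_\nu[F]\le\Tcal+350\,\Ccal_t(\sqrt F).
\end{equation}
In Steps 4 and 5 we bound \(\Tcal\).

\smallskip
\emph{Step 1: revealing the clusters.}
Enumerate the finitely many cubes that meet \(\Lambda\). The \emph{root} of a non-empty configuration is the number of the first cube it meets. Let \(\Omega_i\) be the set of configurations in \(\Lambda\) with root \(i\). Points in the same cube are always joined, so at most one cluster lies in \(\Omega_i\). Call it \(\Gamma_i\), and set \(\Gamma_i=\emptyset\) if there is none. Let \(\Gcal_i\) be the \(\sigma\)-algebra generated by \(\Gamma_1,\dots,\Gamma_i\), and let \(F_i=\E[F\,|\,\Gcal_i]\). We have \(\Ent_\nu[F]=\sum_i\E[\Psi(F_i\,|\,F_{i-1})]\). By \eqref{eq:elementary} with \(L=1+3|\Gamma_i|\),
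\begin{equation}\label{eq:split}
\Ent_\nu[F]\le\sum_i\E\Big[\Theta\big(F_i\,\big|\,\e^{1+3|\Gamma_i|}F_{i-1}\big)\Big]+\sum_i\E\Big[(4+3|\Gamma_i|)\big(\sqrt{F_i}-\sqrt{F_{i-1}}\big)^2\Big].
\end{equation}

Fix \(i\), condition on \(\Gcal_{i-1}\), and put \(\xi=\Gamma_1+\dots+\Gamma_{i-1}\). The remaining clusters form the gas with intensity \(\e^{-W(\cdot,\xi)}\lambda\), restricted to roots \(\ge i\). Let \(\E'\) refer to the gas with this intensity restricted to roots \(>i\). Let \(\sigma\) be the union of its members, and let \(\omega=\xi+\sigma\). If \(p\) is the conditional probability of \(\{\Gamma_i=\emptyset\}\), then
\begin{equation}\label{eq:conditional}
\E\big[U(\Gamma_i,\eta-\Gamma_i)\,\big|\,\Gcal_{i-1}\big]=p\,\E'\bigg[U(\emptyset,\omega)+\int_{\Omega_i}\e^{-W(\gamma,\omega)}U(\gamma,\omega)\,\lambda(\dd\gamma)\bigg].
\end{equation}
By \eqref{eq:KP}, this implies \(p\ge\frac12\) and \(\E[|\Gamma_i|\,|\,\Gcal_{i-1}]\le\frac12\). It also shows that, given \(\Gcal_i\) with \(\Gamma_i=\gamma\), the law of \(\eta-\gamma\) is that of \(\omega\) weighted by \(\e^{-W(\gamma,\sigma)}/Z(\gamma)\). Here \(Z(\gamma)=\E'[\e^{-W(\gamma,\sigma)}]\), which is at least \(\e^{-|\gamma|}\) by Lemma~\ref{lem:comparison}.

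\smallskip
\emph{Step 2: the first sum in \eqref{eq:split}.}
Put \(F^\emptyset=\E'[F(\omega)]\). By \eqref{eq:conditional}, \(F_{i-1}\ge pF^\emptyset\). On \(\{\Gamma_i=\emptyset\}\) we thus have \(F_i=F^\emptyset\le2F_{i-1}\), and the \(i\)-th integrand vanishes there.

Now let \(n\) be the occupation vector of a configuration in \(\Omega_i\). Let \(\Xi_{\ge}\) and \(\Xi_>\) be the normalizations of the two gases in Step 1, so that \(p=\Xi_>/\Xi_\ge\). These gases are the cluster decompositions of Gibbs measures with activity \(z\e^{-W(x,\xi)}\). In particular,
\[
F_{i-1}=\Xi_\ge^{-1}\int z^{|\tau|}\e^{-H(\tau)-W(\tau,\xi)}F(\xi+\tau)\,\dd\tau,
\]
where \(\tau\) ranges over the configurations in \(\Lambda\) that avoid the first \(i-1\) cubes. Restrict the integral to \(\tau=\gamma+\sigma\), where \(n(\gamma)=n\) and \(\sigma\) avoids the cubes occupied by \(\gamma\). This decomposition of \(\tau\) is unique, and \(W(\gamma,\sigma)=\infty\) if \(\sigma\) meets one of these cubes. Since \(H(\gamma+\sigma)\le H(\gamma)+H(\sigma)+W(\gamma,\sigma)\), we get
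\[
F_{i-1}\ge p\,\E'[c_n(\omega)-F(\omega)] .
\]
Hence \(\E'[c_n(\omega)]\le4F_{i-1}\). On \(\{\Gamma_i=\gamma\}\) with \(\gamma\ne\emptyset\), it follows that
\[
4\,\E\big[c_{n(\gamma)}(\eta-\gamma)\,\big|\,\Gcal_i\big]\le16\,\e^{|\gamma|}F_{i-1}\le\e^{1+3|\gamma|}F_{i-1}.
\]
The function \(\Theta\) is decreasing in its second argument and jointly convex. By Jensen's inequality, the first sum in \eqref{eq:split} is therefore at most \(\Tcal\).

\smallskip
\emph{Step 3: the second sum in \eqref{eq:split}.}
Let \(Y_i=(\sqrt{F_i}-\sqrt{F^\emptyset})^2\), which vanishes on \(\{\Gamma_i=\emptyset\}\). By convexity, \((\sqrt{F_{i-1}}-\sqrt{F^\emptyset})^2\le\E[Y_i\,|\,\Gcal_{i-1}]\). The \(i\)-th term is thus at most
\[
14\,\E[|\Gamma_i|Y_i]+11\,\E[Y_i]\le25\,\E[|\Gamma_i|Y_i].
\]
With \(F^\gamma=\E'[\e^{-W(\gamma,\sigma)}F(\omega)]/Z(\gamma)\), we have \(F^{\Gamma_i}=\E[F(\eta-\Gamma_i)\,|\,\Gcal_i]\). By joint convexity,
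\begin{equation}\label{eq:partone}
\sum_i\E\Big[|\Gamma_i|\big(\sqrt{F_i}-\sqrt{F^{\Gamma_i}}\big)^2\Big]\le\Ccal_t(\sqrt F).
\end{equation}
To compare \(F^\gamma\) with \(F^\emptyset\), apply Lemma~\ref{lem:comparison} to \(\E'\) and \(f(\sigma)=F(\xi+\sigma)\). By \eqref{eq:conditional}, the function \(\alpha\) of that lemma satisfies
\[
\E[p\,\alpha(\gamma)]\le\bar\alpha(\gamma):=\E\Big[\e^{-W(\gamma,\eta)}\big(\sqrt{F(\eta+\gamma)}-\sqrt{F(\eta)}\big)^2\Big],
\]
and \(\bar\alpha\) does not depend on \(i\). Using \eqref{eq:conditional}, the lemma, the symmetry of \(R\), \eqref{eq:R} and \eqref{eq:GNZcluster}, we find
\begin{equation}\label{eq:parttwo}
\begin{aligned}
\sum_i\E\Big[|\Gamma_i|\big(\sqrt{F^{\Gamma_i}}-\sqrt{F^\emptyset}\big)^2\Big]
&\le6\sum_i\int_{\Omega_i}\e^{2|\gamma|}(R\bar\alpha)(\gamma)\,\lambda(\dd\gamma)\\
&\le6\int|\gamma|\,\bar\alpha(\gamma)\,\lambda(\dd\gamma)=6\,\Ccal_t(\sqrt F).
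\end{aligned}
\end{equation}
Together, \eqref{eq:partone} and \eqref{eq:parttwo} give \(\sum_i\E[|\Gamma_i|Y_i]\le14\,\Ccal_t(\sqrt F)\). This proves \eqref{eq:firsthalf}.

\smallskip
\emph{Step 4: the positions inside a cluster.}
Fix \(\eta\) and a non-zero occupation vector \(n\) on the cubes meeting \(\Lambda\). Assume that \(n\) vanishes on the cubes occupied by \(\eta\); otherwise \(W(\gamma,\eta)=\infty\) whenever \(n(\gamma)=n\), and \(n\) contributes nothing below. Put \(N=\sum_jn_j\) and \(n!=\prod_jn_j!\). Let \(\pi\) be the law of independent points \(x_1,\dots,x_N\), of which \(n_j\) are uniform in \(Q_j\). With \(\gamma=\{x_1,\dots,x_N\}\), define
\begin{align*}
w&=\one_{\gamma\subseteq\Lambda}\,\frac{z^N}{n!}\,\e^{-H(\gamma)-W(\gamma,\eta)},&g&=F(\eta+\gamma),\\
w_k&=\one_{\gamma-x_k\subseteq\Lambda}\,\frac{z^{N-1}}{n!}\,\e^{-H(\gamma-x_k)-W(\gamma-x_k,\eta)-t\psi(x_k,\eta)},&g_k&=F(\eta+\gamma-x_k),
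\end{align*}
and let \(g_0=F(\eta)\). Then \(c_n(\eta)=g_0+\pi[wg]\), and \eqref{eq:GNZcluster} gives
\begin{equation}\label{eq:Tsum}
\Tcal=\nu\bigg[\sum_n\kappa_t(n)\,\pi\big[w\,\Theta(g\,|\,4c_n(\eta))\big]\bigg].
\end{equation}

We check the assumptions of Lemma~\ref{lem:positions}. Since \(\psi\) is constant on pairs of cubes, \(w_k\) does not depend on \(x_k\), and \(\psi(\gamma,\eta)\) is a finite constant. Next, \(\sum_k\pi[w_k]\le N(z\e^B)^{N-1}\le1\). Finally, the pair structure enters through the identity \(\sum_kh(x_k,\gamma-x_k)=2H(\gamma)\). On \(\{w>0\}\) it gives
\[
\prod_{k=1}^N\frac w{w_k}=z^N\e^{-2H(\gamma)-\varphi(\gamma,\eta)}=w\;n!\,\e^{-H(\gamma)+t\psi(\gamma,\eta)}.
\]
By \eqref{eq:superstable} and \(\log n_j\le An_j+\log(1/A)\), we have \(n!\,\e^{-H(\gamma)}\le\e^{B_1N}\) with \(B_1=1+B+\log_+(1/A)\). So the lemma applies with \(L=B_1N+t\psi(\gamma,\eta)\).

Insert the three terms of \eqref{eq:positions} into \eqref{eq:Tsum}. By \eqref{eq:GNZcluster}, the first contributes \(2\,\Ical(F)\). The second contributes \(32B_1\Ccal_t(\sqrt F)+32t\,\Ccal_t'(\sqrt F)\), where
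\[
\Ccal_t'(G):=\E_t\bigg[\sum_{\gamma\in X}\psi(\gamma,\eta-\gamma)\big(G(\eta)-G(\eta-\gamma)\big)^2\bigg].
\]
In the third, the \(n_j\) indices \(k\) with \(x_k\in Q_j\) give equal terms, which turns the factor \(1/n_j!\) into \(1/(n_j-1)!\). Writing \(x=x_k\) and \(\tau=\gamma-x_k\), we see that its contribution is at most
\begin{align*}
&4\int_{\R^d}\nu\bigg[\int z^{|\tau|}\e^{-H(\tau)-\varphi(\tau,\eta)}\kappa_t(\tau+x)\,\e^{-t\psi(\tau+x,\eta)}\big(\sqrt{F(\eta+\tau)}-\sqrt{F(\eta)}\big)^2\dd\tau\bigg]\dd x\\
&\qquad=4\int_{\R^d}\nu\bigg[\sum_{\tau\subseteq\eta}\kappa_t(\tau+x)\,\e^{-t\psi(\tau+x,\eta-\tau)}\big(\sqrt{F(\eta)}-\sqrt{F(\eta-\tau)}\big)^2\bigg]\dd x,
\end{align*}
where we iterated \eqref{eq:GNZ}. The weight of \(\tau\) in the last sum is the probability that the cluster of \(x\) in the random graph on \(\eta+x\) equals \(\tau+x\). So this expression equals \(4\Bcal_q(\sqrt F)\), which is at most \(8C_0\Ccal_t(\sqrt F)\) by Lemma~\ref{lem:several}. With \eqref{eq:firsthalf} we conclude that, for every \(t\in[1,2]\),
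\begin{equation}\label{eq:fixedt}
\Ent_\nu[F]\le2\,\Ical(F)+(350+32B_1+8C_0)\,\Ccal_t(\sqrt F)+64\,\Ccal_t'(\sqrt F).
\end{equation}

\smallskip
\emph{Step 5: averaging over \(t\).}
We have
\[
\Ccal_t'(G)=\nu\bigg[\sum_\gamma\kappa_t(\gamma)\,y_\gamma\,\e^{-ty_\gamma}\big(G(\eta)-G(\eta-\gamma)\big)^2\bigg],
\]
where the sum is over non-empty \(\gamma\subseteq\eta\) with \(y_\gamma:=\psi(\gamma,\eta-\gamma)<\infty\). The same formula with the factor \(|\gamma|\) in place of the factor \(y_\gamma\) gives \(\Ccal_t(G)\).

For \(s<t\), concavity gives \(1-\e^{-s\psi}\ge\frac st(1-\e^{-t\psi})\). The graph at parameter \(s\) is thus obtained from the graph at parameter \(t\) by keeping each edge independently with probability at least \(s/t\). Keeping a spanning tree shows that \(\kappa_s(\gamma)\ge(s/t)^{|\gamma|-1}\kappa_t(\gamma)\). Hence \(\partial_t\kappa_t(\gamma)\le(|\gamma|-1)\kappa_t(\gamma)\) on \([1,2]\). Integrating by parts and dropping a non-positive boundary term, we get, for \(y\in[0,\infty)\),
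\[
\int_1^2(t-1)\kappa_t(\gamma)\,y\,\e^{-ty}\,\dd t\le\int_1^2\partial_t\big((t-1)\kappa_t(\gamma)\big)\e^{-ty}\,\dd t\le|\gamma|\int_1^2\kappa_t(\gamma)\,\e^{-ty}\,\dd t .
\]
Therefore \(\int_1^2(t-1)\Ccal'_t(G)\,\dd t\le\sup_t\Ccal_t(G)\). Averaging \eqref{eq:fixedt} with the density \(2(t-1)\) on \([1,2]\) proves the proposition with \(C_1=478+32B_1+8C_0\).
\end{proof}

It remains to prove the two lemmas. The first controls the effect of one additional cluster on the others.

\begin{lemma}\label{lem:comparison}
Let \(\lambda'=\vartheta\lambda\) with a measurable \(0\le\vartheta\le1\). Let \(\E'\) refer to the gas with intensity \(\lambda'\), and let \(\sigma\) be the union of its members. For bounded measurable \(f>0\) and non-empty \(\gamma\), put
\begin{gather*}
Z(\gamma)=\E'[\e^{-W(\gamma,\sigma)}],\qquad f^\gamma=\frac{\E'[\e^{-W(\gamma,\sigma)}f(\sigma)]}{Z(\gamma)},\qquad f^\emptyset=\E'[f(\sigma)],\\
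\alpha(\gamma)=\vartheta(\gamma)\,\E'\Big[\e^{-W(\gamma,\sigma)}\big(\sqrt{f(\sigma+\gamma)}-\sqrt{f(\sigma)}\big)^2\Big].
\end{gather*}
Then \(Z(\gamma)\ge\e^{-|\gamma|}\) and
\[
|\gamma|\,Z(\gamma)\big(\sqrt{f^\gamma}-\sqrt{f^\emptyset}\big)^2\le6\,\e^{2|\gamma|}(R\alpha)(\gamma).
\]
\end{lemma}

\begin{proof}
We have \(Z(\gamma)=\Xi((1-\zeta(\gamma,\cdot))\lambda')/\Xi(\lambda')\). As \(W\ge0\), adding a measure of total mass \(m\) to an intensity multiplies \(\Xi\) by at most \(\e^m\). So the first claim follows from \eqref{eq:KP}.

For \(\mu\le\lambda'\), let \(\Cov_\mu\) be the covariance in the gas with intensity \(\mu\). Put
\begin{align*}
v(\mu,\gamma)&=\frac{\Xi(\mu)}{\Xi(\lambda')}\,\big|\Cov_\mu\big(f(\sigma),\e^{-W(\gamma,\sigma)}\big)\big|\le\|f\|_\infty,\\
\alpha_1(\gamma)&=\vartheta(\gamma)\,\E'\big[\e^{-W(\gamma,\sigma)}|f(\sigma+\gamma)-f(\sigma)|\big].
\end{align*}
For \(s\in[0,1]\), let \(\mu_s=(1-s\zeta(\gamma,\cdot))\mu\), and write \(\langle\cdot\rangle_s\) for the expectation in its gas. Then
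\[
\Xi(\mu)\,\Cov_\mu\big(f,\e^{-W(\gamma,\sigma)}\big)=\Xi(\mu_1)\big(\langle f\rangle_1-\langle f\rangle_0\big).
\]
Differentiating the defining series shows that \(-\frac{\dd}{\dd s}\langle f\rangle_s\) equals
\[
\int\zeta(\gamma,\gamma')\Big\{\big\langle\e^{-W(\gamma',\sigma)}\big(f(\sigma+\gamma')-f(\sigma)\big)\big\rangle_s+\Cov_{\mu_s}\big(f,\e^{-W(\gamma',\sigma)}\big)\Big\}\,\mu(\dd\gamma').
\]
We have \(\Xi(\mu_1)\le\Xi(\mu_s)\), and \(\Xi(\mu_s)\langle U\rangle_s\le\Xi(\lambda')\E'[U]\) for \(U\ge0\). Consequently
\[
v(\mu,\gamma)\le(K\alpha_1)(\gamma)+\int_0^1\big(Kv(\mu_s,\cdot)\big)(\gamma)\,\dd s .
\]
By induction on \(m\), simultaneously for all \(\mu\le\lambda'\), we get \(v(\mu,\cdot)\le\sum_{k=1}^mK^k\alpha_1+\|f\|_\infty K^m1\). The last term tends to zero by \eqref{eq:R}. For \(\mu=\lambda'\) this reads
\[
Z(\gamma)\,|f^\gamma-f^\emptyset|\le(R\alpha_1)(\gamma).
\]

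From \(|u'-u|\le2\sqrt u\,|\sqrt{u'}-\sqrt u|+(\sqrt{u'}-\sqrt u)^2\) and Cauchy--Schwarz we get \(\alpha_1\le2\sqrt{f^\emptyset\alpha}+\alpha\). Also \((R\sqrt\alpha)^2\le(R1)(R\alpha)\), and \((R1)(\gamma)\le|\gamma|\). With \(y=|\gamma|(R\alpha)(\gamma)/Z(\gamma)^2\), it follows that
\[
|f^\gamma-f^\emptyset|\le2\sqrt{f^\emptyset y}+y .
\]
Let \(\delta=|\sqrt{f^\gamma}-\sqrt{f^\emptyset}|\) and suppose \(\delta>0\). Dividing by \(\sqrt{f^\gamma}+\sqrt{f^\emptyset}\ge\max\{\delta,\sqrt{f^\emptyset}\}\) gives \(\delta\le2\sqrt y+y/\delta\), so \(\delta^2\le6y\). The second claim follows because \(|\gamma|^2/Z(\gamma)\le\e^{2|\gamma|}\).
\end{proof}

The second lemma is a statement about product measures. We prove it by applying the tensorization of entropy to each level set of \(g\).

\begin{lemma}\label{lem:positions}
Let \(\pi\) be a product of \(N\ge1\) probability measures. Let \(w,w_1,\dots,w_N\ge0\) be bounded measurable functions, and let \(g,g_1,\dots,g_N\) be measurable with values between two positive constants. Assume that \(w_k\) and \(g_k\) do not depend on the \(k\)-th coordinate and that \(\sum_k\pi[w_k]\le1\). Assume also that, for a constant \(L\ge N\),
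\[
w_1,\dots,w_N>0\quad\text{and}\quad\prod_{k=1}^N\frac w{w_k}\le\e^Lw\qquad\text{on }\{w>0\}.
\]
Then, for all constants \(g_0>0\) and \(c\ge\max\{g_0,\pi[wg]\}\),
\begin{equation}\label{eq:positions}
\begin{aligned}
\pi\big[w\,\Theta(g\,|\,4c)\big]\le{}&2\sum_{k=1}^N\pi\big[w\,\Psi(g\,|\,g_k)\big]+32L\,\pi\big[w(\sqrt g-\sqrt{g_0})^2\big]\\
&+4\sum_{k=1}^N\pi\big[w_k(\sqrt{g_k}-\sqrt{g_0})^2\big].
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity we may take \(c=1\). Let \(S=\sum_k\pi[w_kg_k\one_{g_k>4}]\). For \(s\ge s_0:=8L\), define
\begin{align*}
m(s)&=\pi[wg\one_{\log g>s}],& U(s)&=\int_s^\infty m(s')\,\dd s',\\
m_1(s)&=\sum_k\pi[wg\one_{1+\log g_k\le s<\log g}],& U_1(s)&=\int_s^\infty m_1(s')\,\dd s'.
\end{align*}
Then \(m\le1\), and
\[
U(s)=\pi[wg(\log g-s)_+],\qquad U_1(s)=\sum_k\pi\big[wg\big(\log g-\max\{s,1+\log g_k\}\big)_+\big].
\]
Fix \(s\ge s_0\) with \(m=m(s)>0\), and put \(\ell=s+\log(1/m)\ge s\). Let
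\[
G=wg\one_{\log g>s},\qquad
G_k=\begin{cases}\e^{-s/(4N)}w_kg_k&\text{if }1+\log g_k>s,\\ m\,w_k&\text{otherwise.}\end{cases}
\]
By tensorization \cite[Proposition 5.6]{Led01}, \(\Ent_\pi[G]\) is at most the sum of the mean entropies of \(G\) in the single coordinates. For any probability measure \(\mu\) one has \(\Ent_\mu[G]=\inf_{u>0}\mu[\Psi(G\,|\,u)]\). As \(G_k\) does not depend on the \(k\)-th coordinate, we obtain
\begin{equation}\label{eq:tensor}
\pi[G\log w]+U(s)+\ell m=\Ent_\pi[G]\le\pi\bigg[G\sum_k\Big(\log\frac G{G_k}-1\Big)\bigg]+\sum_k\pi[G_k].
\end{equation}
On \(\{G>0\}\), both cases in the definition of \(G_k\) give
\[
\log\frac G{G_k}-1\le\log\frac w{w_k}+\frac s{4N}+\big(\log g-\max\{s,1+\log g_k\}\big)_++\ell\,\one_{1+\log g_k\le s},
\]
and \(\sum_k\log(w/w_k)\le L+\log w\). Since \(\e^{s-1}>4\), we also have \(\sum_k\pi[G_k]\le\e^{-s/(4N)}S+m\). The finite term \(\pi[G\log w]\) therefore cancels in \eqref{eq:tensor}, and
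\[
U(s)+\ell m\le\Big(L+1+\frac s4\Big)m+U_1(s)+\ell\,m_1(s)+\e^{-s/(4N)}S .
\]
As \(L+1+s/4\le s/2\le\ell/2\), this yields
\begin{equation}\label{eq:ode}
U(s)-U_1(s)+\ell\Big(\frac{m(s)}2-m_1(s)\Big)\le\e^{-s/(4N)}S .
\end{equation}

The function \(V=U/2-U_1\) is Lipschitz and vanishes for large \(s\), and \(-V'=m/2-m_1\) almost everywhere. Where \(V>0\), we have \(m>0\) and \(U-U_1>0\). There, \eqref{eq:ode} gives \(-V'(s)\le\e^{-s/(4N)}S/s_0\). Integrating the derivative of \(V_+\) over \([s_0,\infty)\), we get \(V(s_0)\le4NS/s_0\le S/2\). In other words,
\[
U(s_0)\le2U_1(s_0)+S .
\]
Now \(\pi[w\Theta(g\,|\,4)]\le U(s_0)+s_0\,\pi[wg\one_{g>4}]\). Since \(g(\log(g/g_k)-1)_+\le\Psi(g\,|\,g_k)\), we have \(U_1(s_0)\le\sum_k\pi[w\Psi(g\,|\,g_k)]\). Finally, \(g_0\le1\) implies \(u\one_{u>4}\le4(\sqrt u-\sqrt{g_0})^2\) for all \(u>0\). Applying this to \(u=g\) and \(u=g_k\) gives \eqref{eq:positions}.
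\end{proof}

\end{document}
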